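# Safe learning with polylogarithmic memory and almost no extra experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe learning algorithm may only try parameters that earlier experiments have certified. Existing algorithms therefore store their data or their safe set, whose size can grow exponentially with the number of parameters. On embedded devices, this remains an obstacle even when inference is cheap. We show that the storage is unnecessary. Suppose that the safely reachable region consists of $N$ cells at accuracy $\varepsilon$. For every $\gamma>0$, we give an algorithm with polylogarithmic memory that safely finds an $\varepsilon$-optimal parameter in this region from $\tilde O(N^{1+\gamma}/\varepsilon^2)$ noisy experiments. In the worst case, order $N/\varepsilon^2$ experiments are needed even with unlimited memory. The proof rests on a new way to search a graph. It also decides undirected connectivity on graphs with $m$ edges in randomized time $\tilde O(m^{1+\gamma})$ and polylogarithmic space. To our knowledge, the best previous time in that space was quadratic, even for bounded degree.

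## I. Introduction

When a controller is tuned on hardware, one bad experiment can damage the system. Algorithms of the SafeOpt family [1], [2] avoid this by starting from a safe parameter and enlarging a certified set step by step. Baumann, Kowalczyk, Tiels, and Wachel [3] set out to make this approach light enough for embedded devices. Their algorithm, CoLSafe, replaces Gaussian process inference by a local average. They observe that the cheaper method also explores less, which raises the question whether a learner with few resources must learn more slowly.

We answer this question for memory. Both SafeOpt and CoLSafe maintain a record for every certified parameter. Without safety constraints, such records are dispensable, since one can scan a grid and remember the best point. A safe learner cannot scan. It has to reach each parameter through a chain of certified ones, and it must be able to do so even when the safe region is a maze. A random walk needs almost no memory, but it can take order $N^2$ steps to cover $N$ cells.

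We prove that polylogarithmic memory suffices for $N^{1+\gamma}$ steps. There are two difficulties. First, no such bound appears to have been known even for noise-free graph search. Second, a learner that forgets its noisy measurements does not see a fixed graph: a narrow passage can look open on one visit and closed on the next.

**Contributions.** We

- give a safe learning algorithm with polylogarithmic memory whose number of experiments is optimal in the worst case up to $N^\gamma$ and logarithmic factors (Theorem 1 and Proposition 1);
- construct a reversible walk on arbitrary low-degree graphs that discovers new vertices at almost linear speed (Lemmas 2 and 3);
- deduce that undirected connectivity can be decided in time $\tilde O(m^{1+\gamma})$ and polylogarithmic space (Theorem 2).

**Related work.** The extended version [4] of [3] adds an optimality guarantee, and [5] studies computationally efficient safe exploration in reinforcement learning. Safety from a Lipschitz bound alone is developed in [6], and sample bounds on continuous domains in [7]. These methods retain their data or certified sets. For Lipschitz bandits without constraints, logarithmic memory suffices [8].

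For undirected graphs with $n$ vertices and $m$ edges, the random walk decides connectivity in time $O(mn)$ and logarithmic space [9]. Work on time–space trade-offs [10], [11] led to Kosowski's bound $\tilde O(\max\{n^2/S,m\})$ in space $S$ [12], which is the best classical bound known to us; see also [13]. Reingold's algorithm [14] is deterministic and uses logarithmic space, but takes a large polynomial time. Edmonds [15] showed that jumping automata need either space $\Omega(\log^2n/\log\log n)$ or time $n^{1+\Omega(1/\log\log n)}$, which is consistent with our result.

Several of our ingredients are known. Landmarks and hierarchies of landmarks appear in [10], [16], and alternating amplification with sparsification is central to [14]. Observing a walk only on a random vertex subset is used in [17], and connectivity under edge sampling is studied in [18]. Our long steps resemble the rank-based links of [19]. The new parts are the resistance bound for *mutual* nearest neighbors, the resampling of the graph in every recursive call, and the treatment of inconsistent safety tests.

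## II. Problem setting

A policy for an unknown dynamical system has parameters $a\in\mathcal A=[0,1]^d$. Its reward is $f(a)$, and it is safe if $g(a):=\min\{g_1(a),\dots,g_q(a)\}\ge0$. We want to maximize $f$ while running only safe experiments. We use the assumptions of [3].

**Assumption 1.** A parameter $a_0$ with $g(a_0)\ge0$ is known.

**Assumption 2.** An experiment at $a$ returns $f(a),g_1(a),\dots,g_q(a)$, each with additive centered $\sigma$-sub-Gaussian noise. The noise vectors of different experiments are independent and identically distributed.

**Assumption 3.** The functions $f,g_1,\dots,g_q$ are Lipschitz-continuous with a known constant $L>0$.

Let $R_\varepsilon$ be the connected component of $\{g\ge\varepsilon\}$ that contains $a_0$, and let $R_\varepsilon=\{a_0\}$ if $g(a_0)<\varepsilon$. Our goal is a safe $\hat a$ with
$$f(\hat a)\ge\sup_{a\in R_\varepsilon}f(a)-\varepsilon.\tag{1}$$
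The set $R_\varepsilon$ contains the $\varepsilon$-reachable set of [1] for the constraint $g$. Indeed, $g(a)-\varepsilon-L\|a-a'\|\ge0$ implies $g\ge\varepsilon$ on the segment from $a$ to $a'$. We do not treat the variant in which different constraints are certified from different points.

Let $\lambda=\varepsilon/(4L\sqrt d)$ and $\Omega=(a_0+\lambda\mathbb Z^d)\cap\mathcal A$. Two grid points are neighbors if their distance is $\lambda$. Let $U(\theta)$ consist of $a_0$ and all points joined to it by a grid path on which $g\ge\theta$, endpoints included. We measure the size of the problem by
$$N:=|U(\varepsilon/2)|\le|\Omega|\le(1+4L\sqrt d/\varepsilon)^d.$$
The learner does not know $N$.

## III. Safe learning algorithm

We build a hierarchy of random steps. A step at level $0$ moves safely between neighboring grid points. A step at level $i+1$ uses roughly $k$ steps of level $i$ and moves on a set that is roughly $k$ times smaller. We show that every level has a substantial probability flow across every relevant cut. Once only the seed and a target remain, a few steps therefore find the target.

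Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$, and put $H=1+\lceil13/\gamma\rceil$. Let $\ell$ be the smallest power of two with
$$\ell\ge\max\Big\{\ell_0(H),\ 2d,\ \log_2\frac{|\Omega|(q+1)(1+\sigma/\varepsilon)}{\delta}\Big\},$$
where $\ell_0(H)$ is a sufficiently large constant. Grid points then have $\ell$-bit names. Set
$$\beta=\ell^5,\qquad k=\beta^H,\qquad T=\beta^{10}k.$$

A probability is *negligible* if it is at most $e^{-c\ell^2}$, where $c>0$ depends only on $H$. A union of $2^{O(\ell)}$ such events is again negligible and has probability at most $2^{-\ell}\le\delta$. For a matrix $P$, we write $P(A,B)=\sum_{x\in A,y\in B}P(x,y)$. A set $A$ *splits* $S$ if both $S\cap A$ and $S\setminus A$ are nonempty.

### A. A symmetric step from noisy experiments

For a hierarchy of depth $I$, let $Q=\ell^I$ and
$$\theta_j=\frac{3\varepsilon}4-\frac{j\varepsilon}{4Q},\qquad U_j=U(\theta_j),\qquad 0\le j\le Q.$$
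The sets $U_j$ increase with $j$. The first and last do not depend on $I$, and $|U_Q|=N$.

*Test $j$* at $x$ averages $1+\lfloor(\sigma Q\ell/\varepsilon)^2\rfloor$ new experiments at $x$. It passes if all constraint averages are at least $(\theta_j+\theta_{j+1})/2$. Call the test *accurate* if all $q+1$ averages have error less than $\varepsilon/(8Q)$. By the sub-Gaussian tail bound, it is inaccurate with negligible probability.

The procedure $\mathrm{Step}(0,j,x)$ picks one of the $2d$ directions uniformly. If there is a neighbor $y\in\Omega$ in that direction, it runs test $j$ at $x$. Only if this passes does it run test $j$ at $y$. It returns $y$ if both tests pass, and $x$ in all other cases.

Until the proof of Theorem 1, we analyze *corrected* tests. These always pass if $g(x)\ge\theta_j$, always fail if $g(x)<\theta_{j+1}$, and otherwise give the actual outcome. An accurate test agrees with its corrected version.

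We will maintain the following property at every level. A family of symmetric stochastic matrices $P_{i,j}$, $0\le j<\ell^{I-i}$, on a set $V_i\subseteq\Omega$ containing $a_0$ is *admissible* if

- **(C1)** for every $j'\ge(j+1)\ell^i$, we have $P_{i,j}(x,y)=0$ whenever exactly one of $x,y$ lies in $U_{j'}$;
- **(C2)** $P_{i,j}(A,V_i\setminus A)\ge1/\ell$ for every $A\subseteq V_i$ that splits $U_{j\ell^i}\cap V_i$.

Between the two thresholds, passages may be open with arbitrarily small probability.

**Lemma 1.** *The transition matrices $P_{0,j}$ of $\mathrm{Step}(0,j,\cdot)$ are admissible on $V_0=\Omega$. A call from $x\in U_Q$ runs only safe experiments.*

*Proof.* Let $p_j(x)$ be the probability that the corrected test passes. For neighbors $x,y$, independence gives $P_{0,j}(x,y)=p_j(x)p_j(y)/(2d)$, which is symmetric. This is positive only if $g(x),g(y)\ge\theta_{j+1}$, which gives (C1). A set that splits $U_j$ separates two neighbors in $U_j$. Their transition probability is $1/(2d)\ge1/\ell$, which gives (C2). Finally, all points of $U_Q$ are safe, and $y$ is tested only if $g(x)\ge\varepsilon/2$. In that case, $g(y)\ge\varepsilon/2-L\lambda>0$. ∎

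### B. A fast reversible walk

Consider any undirected graph $G$ whose vertices have $\ell$-bit names. Let $B(x,r)$ be the ball of radius $r$ in the graph distance $d_G$. Let $N_b(x)$ list the first $b$ vertices of a breadth-first search from $x$ that scans neighbors in the order of their names. The list is shorter if the component has fewer than $b$ vertices. Note that
$$|B(x,r)|\le b\quad\Longrightarrow\quad B(x,r)\subseteq N_b(x).\tag2$$

One step of the *fast walk* from $x$ selects scale $h\in\{1,\dots,H\}$ with probability $\beta^{-h}$, and otherwise stays. At scale $h$, it draws a uniform position in $\{1,\dots,\beta^h\}$ and takes the vertex $y$ at that position of $N_{\beta^h}(x)$, if there is one. It moves to $y$ if $x\in N_{\beta^h}(y)$. Thus, for $x\ne y$,
$$W(x,y)=\sum_{h=1}^H\beta^{-2h}\,\mathbf 1\{y\in N_{\beta^h}(x),\ x\in N_{\beta^h}(y)\}.\tag3$$
The matrix $W$ is symmetric, and its diagonal entries are at least $1/2$. A step at scale $h$ reads at most $2\beta^h$ neighbor lists, so a step reads at most $2H$ lists on average. The energy of a function $\varphi$ is
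$$\mathcal E(\varphi)=\langle\varphi,\varphi-W\varphi\rangle=\sum_{\{x,y\}}W(x,y)(\varphi(x)-\varphi(y))^2.$$

In Lemmas 2–4, $G$ is connected, contains $a_0$, and has all degrees less than $\beta$. The next lemma is the central estimate. It says that every vertex is within effective resistance $\beta^4=k^{4/H}$ of at least $k$ vertices, or of the whole graph.

**Lemma 2.** *Every vertex $x$ has a set $Y(x)$, which is the whole graph or has more than $k$ vertices, such that*
$$|\varphi(x)-\varphi(y)|\le\beta^2\sqrt{\mathcal E(\varphi)}\qquad\text{for all }y\in Y(x)\text{ and all }\varphi.$$
*For adjacent $x,y$, the same holds with $\beta$ in place of $\beta^2$.*

*Proof.* By scaling, it suffices to treat $\mathcal E(\varphi)\le1$. Adjacent vertices satisfy $W(x,y)\ge\beta^{-2}$ by (2), which proves the last claim.

Let $\rho_h(x)$ be the smallest integer $r$ with $|B(x,r)|>\beta^h$. If $G$ has at most $\beta^h$ vertices, then $\rho_h\equiv\infty$. Otherwise, $1\le\rho_h\le\beta^h$ and $|\rho_h(x)-\rho_h(y)|\le d_G(x,y)$. Put $\kappa=1+\log_2k$ and $D_h=\beta(122\kappa)^{h-1}$. We prove by induction on $h$ that
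$$14\,d_G(x,y)<\rho_h(x)\quad\Longrightarrow\quad|\varphi(x)-\varphi(y)|\le D_h.\tag4$$

For $h=1$ and $r=d_G(x,y)\ge1$, both $B(x,r)$ and $B(y,r)$ lie in $B(x,2r)$, which has at most $\beta$ vertices. Hence $W(x,y)\ge\beta^{-2}$, and (4) follows. Now assume (4) for $h$. We derive two consequences and then the induction step.

*(a) Moving along a shortest path.* Suppose that a shortest path from $x$ to $y$ has length $r$, and that $\rho_h\ge r/2$ at all its vertices except possibly the last. Cut it into at most $60$ pieces of length at most $\max\{1,\lfloor r/29\rfloor\}$. Each piece is a single edge or satisfies the premise of (4). Therefore, $|\varphi(x)-\varphi(y)|\le60D_h$.

*(b) Reaching a large set.* Suppose that $\rho_h$ is finite, and start at $x_0=x$. If $B(x_t,\rho_h(x_t))$ contains a vertex $z$ with $\rho_h(z)<\rho_h(x_t)/2$, let $x_{t+1}$ be such a vertex closest to $x_t$. Otherwise, stop and set $Y_h(x)=B(x_t,\rho_h(x_t))$.

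The radius halves with each move, so there are at most $\log_2k$ moves. Part (a) applies to each move and to the path from the last center to any $y\in Y_h(x)$. Summing the radii and the differences gives
$$Y_h(x)\subseteq B(x,2\rho_h(x)),\qquad|Y_h(x)|>\beta^h,\qquad|\varphi(x)-\varphi(y)|\le60\kappa D_h\tag5$$
for all $y\in Y_h(x)$. The set $Y_h(x)$ does not depend on $\varphi$.

*(c) The next scale.* Let $h<H$ and $r=d_G(x,y)\ge1$, and suppose that $14r<\rho_{h+1}(x)$, that is, $|B(x,14r)|\le\beta^{h+1}$. If $\rho_h(x)>2r$ or $\rho_h(y)>2r$, then $\rho_h>r$ along a shortest path from $x$ to $y$, and (a) suffices.

Otherwise, $Y_h(x)\subseteq B(x,4r)$ and $Y_h(y)\subseteq B(y,4r)$. Any $u\in Y_h(x)$ and $v\in Y_h(y)$ are within distance $9r$, and both $B(u,9r)$ and $B(v,9r)$ lie in $B(x,14r)$. By (2) and (3), $W(u,v)\ge\beta^{-2(h+1)}$ whenever $u\neq v$. Consequently,
$$\sum_{u\in Y_h(x)}\ \sum_{v\in Y_h(y)}(\varphi(u)-\varphi(v))^2\le2\beta^{2(h+1)}.$$
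The sum has more than $\beta^{2h}$ terms, so some pair has $|\varphi(u)-\varphi(v)|\le2\beta$. With (5), we get
$$|\varphi(x)-\varphi(y)|\le120\kappa D_h+2\beta\le D_{h+1},$$
which completes the induction.

If $G$ has at most $k$ vertices, (4) with $h=H$ applies to all pairs. Otherwise, take $Y(x)=Y_H(x)$. In both cases, the bound is at most $\beta(122\kappa)^H$. Since $\kappa=1+5H\log_2\ell$, this is at most $\beta^2$ for $\ell\ge\ell_0(H)$. ∎

Small resistances prevent the walk from returning too often.

**Lemma 3.** *Let $T_0=\beta^4k$. From any start, with probability at least $7/8$, the positions $X_1,\dots,X_{T_0}$ of the fast walk include $a_0$ or include at least $k/144$ distinct vertices.*

*Proof.* For $x\ne a_0$ and $\alpha=1-1/T_0$, define
$$\psi(y)=\sum_{t\ge0}\alpha^t\,\mathbb P_x[X_t=y\text{ and }a_0\notin\{X_0,\dots,X_t\}].$$
Then $\psi\ge0$, $\psi(a_0)=0$, and $\sum_y\psi(y)\le T_0$. Away from $a_0$, we have $\psi=\mathbf 1_{\{x\}}+\alpha W\psi$. Hence,
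$$\mathcal E(\psi)\le\langle\psi,\psi-\alpha W\psi\rangle=\psi(x).$$
The set $Y(x)$ contains $a_0$ or has more than $k$ vertices. Either way, it contains a vertex at which $\psi\le T_0/k=\beta^4$. Lemma 2 gives $\psi(x)\le\beta^4+\beta^2\sqrt{\psi(x)}$, so $\psi(x)\le3\beta^4$. Since $\alpha^{T_0-1}\ge1/e$, a walk from $x$ makes on average at most $9\beta^4$ visits to $x$ before time $T_0$ and before reaching $a_0$.

Now take any start. Let $Z$ count the pairs $(t,t')\in\{1,\dots,T_0\}^2$ with $X_t=X_{t'}$ and no visit to $a_0$ at times $1,\dots,\max\{t,t'\}$. By the Markov property, $\mathbb E Z\le18\beta^4T_0$. Thus $Z\le144\beta^4T_0$ with probability at least $7/8$. If this holds and $a_0$ is not visited, the Cauchy–Schwarz inequality gives at least $T_0^2/Z\ge k/144$ distinct vertices. ∎

### C. Passing to a smaller set

A *marking* consists of $\ell^2$ independent, uniformly random affine maps over $\mathbb F_2$ from $\ell$ bits to $\log_2(k/\ell)$ bits. A point is marked if at least one map sends its name to zero. Each point is therefore marked with probability at most
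$$\ell^3/k\le\beta^{1-H}.\tag6$$
A single map marks points pairwise independently with probability $\ell/k$. By Chebyshev's inequality, it misses a given set of at least $k/144$ points with probability at most $144/\ell\le1/8$.

The *landmarks* $\Lambda$ are the marked vertices together with a fixed set that contains $a_0$. A *hop* from $x\in\Lambda$ runs the fast walk until the $\beta^5$-th time $t\ge1$ with $X_t\in\Lambda$, and returns $X_t$. If this takes more than $T$ steps, it stops and returns $x$.

Reversing paths shows that the transition matrix $M_G$ of a hop is symmetric. This holds for every graph $G$, whatever its degrees and components.

**Lemma 4.** *Except with negligible probability over the marking, $M_G(A,\Lambda\setminus A)\ge1/32$ for all nonempty proper subsets $A$ of $\Lambda$.*

*Proof.* Fix $x$. By Lemma 3, the positions $X_1,\dots,X_{T_0}$ avoid both $a_0$ and the marks of a single map with probability at most $1/4$. By Markov's inequality, for at least half of the choices of this map, the conditional probability of avoidance is at most $1/2$. There are $\ell^2$ independent maps and at most $2^\ell$ vertices. Thus, except with negligible probability, every $x$ satisfies
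$$\mathbb P_x[X_1,\dots,X_{T_0}\notin\Lambda]\le\tfrac12\qquad\text{and}\qquad Y(x)\cap\Lambda\ne\varnothing.\tag7$$
Assume (7). Let $M$ be the transition matrix from a landmark to the next landmark visited, without a time limit. It is symmetric and stochastic with diagonal at least $1/2$, so its eigenvalues lie in $[0,1]$.

Let $\varphi(x)$ be the probability that the first landmark visited from $x$, counting time $0$, lies in $A$. Then $\varphi=W\varphi$ outside $\Lambda$, which gives $\mathcal E(\varphi)=M(A,\Lambda\setminus A)$.

Suppose that $\beta^2\sqrt{\mathcal E(\varphi)}<1/4$. By (7) and Lemma 2, every value of $\varphi$ is within $1/4$ of $0$ or $1$. Both $0$ and $1$ are attained and $G$ is connected, so $\varphi$ changes by at least $1/2$ across some edge. This contradicts the last claim of Lemma 2. Therefore,
$$M(A,\Lambda\setminus A)\ge1/(16\beta^4).\tag8$$

Next, let $\nu=\beta^5$, $v=M^\nu\mathbf 1_A$, and
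$$w=M^\nu(A,\Lambda\setminus A)=\langle\mathbf 1_A,\mathbf 1_A-v\rangle.$$
For $\mu\in[0,1]$, we have $(1-\mu^\nu)^2\le1-\mu^\nu$ and $\nu(1-\mu)\mu^{2\nu}\le1-\mu^\nu$. Expanding in eigenvectors of $M$ yields
$$\|\mathbf 1_A-v\|^2\le w,\qquad\nu\langle v,v-Mv\rangle\le w.$$
If $w\le1/16$, the first inequality shows that $v$ differs by at least $1/2$ between any point of $A$ and any point of $\Lambda\setminus A$. The second inequality and (8) then give $w\ge\nu/(64\beta^4)=\beta/64$, a contradiction. Hence $w>1/16$.

Finally, $T\ge\nu\ell^2T_0$. By (7), each of the $\nu$ waiting times exceeds $\ell^2T_0$ with probability at most $2^{-\ell^2}$. The time limit thus reduces the weight of a cut by at most $2^\ell\nu2^{-\ell^2}\le1/32$. ∎

We can now define the hierarchy. Draw an independent marking for each level, and let $V_{i+1}$ consist of $a_0$ and the marked points of $V_i$. Only the markings are stored.

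Given the matrices of level $i$ and an index $j<\ell^{I-i-1}$, let $J=\{j\ell,\dots,j\ell+\ell-1\}$. Let $G$ be the random graph on $V_i$ in which each pair $\{x,y\}$ is independently an edge with probability
$$1-\exp\Big(-\ell^3\sum_{r\in J}P_{i,r}(x,y)\Big).\tag9$$
The procedure $\mathrm{Step}(i+1,j,x)$ performs one hop from $x$ on a new sample of $G$, with landmarks $V_{i+1}$. Its transition matrix is $P_{i+1,j}=\mathbb E_G[M_G]$.

The graph is sampled only where the hop needs it. When the neighbor list of a vertex $z$ is first requested, we *reveal* $z$ as follows.

1. Draw a Poisson number with mean $\ell^4$. Make that many calls $\mathrm{Step}(i,r,z)$, each with an independent uniform $r\in J$.
2. Keep the returned points that differ from $z$ and have not yet been revealed.
3. Add the previously revealed vertices whose lists contain $z$.

By Poisson splitting, the numbers of calls returning different points $y$ are independent Poisson variables with means $\ell^3\sum_{r\in J}P_{i,r}(z,y)$. Each pair is decided once, when its first endpoint is revealed. By symmetry, it does not matter which endpoint this is. The procedure therefore simulates (9) exactly. All lists are erased when the hop ends.

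The next lemma handles the inconsistent tests. The graph $G$ need not be connected, but $\ell$ consecutive thresholds suffice to connect the part that matters.

**Lemma 5.** *Suppose that level $i$ is admissible. Except with negligible probability, all degrees of $G$ are less than $\beta$, and $U_{j\ell^{i+1}}\cap V_i$ lies in one component of $G$.*

*Proof.* Each degree is dominated by a Poisson variable with mean $\ell^4$, which proves the first claim.

For the second claim, write $G$ as a union of independent graphs $G_r$, $r\in J$, with edge probabilities $1-\exp(-\ell^3P_{i,r}(x,y))$. Put $S_r=U_{r\ell^i}\cap V_i$. Start from the empty graph and add the $G_r$ in *decreasing* order of $r$. Let $c_r$ be the number of components that meet $S_r$ just after $G_r$ is added. Initially, $c_{j\ell+\ell}:=|S_{j\ell+\ell}|\le2^\ell$.

Consider the moment before $G_r$ is added. If $S_r$ lies in one component, then $c_r=1$. Otherwise, let $C$ be any component that meets $S_r$. The set $C\cap S_{r+1}$ splits $S_r$. By (C2) and (C1),
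$$P_{i,r}(C\cap S_{r+1},\,S_{r+1}\setminus C)\ge1/\ell.$$
Except with probability $e^{-\ell^2}$, the graph $G_r$ therefore joins $C$ to another component that meets $S_{r+1}$.

If this happens for every such $C$, each new component meeting $S_r$ contains at least two old components meeting $S_{r+1}$. Thus $c_r\le\max\{1,c_{r+1}/2\}$. After $\ell$ rounds, $c_{j\ell}=1$. A union bound over rounds and components finishes the proof. ∎

**Lemma 6.** *Symmetry and (C1) hold at all levels, for all markings. If $Q\le2^{O(\ell)}$, then all levels $0,\dots,I$ are admissible, except with negligible probability over the markings. Both statements remain true if a fixed point is added to every $V_i$.*

*Proof.* The matrix $P_{i+1,j}$ is an average of symmetric matrices. For $r\in J$, we have $(r+1)\ell^i\le(j+1)\ell^{i+1}$. By (C1) at level $i$, no edge of $G$ leaves $U_{j'}$ when $j'\ge(j+1)\ell^{i+1}$. A hop stays in its component, so (C1) passes to level $i+1$.

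For (C2), condition on the markings up to level $i$, and suppose that this level is admissible. Then $G$ is independent of the next marking. Call the pair of graph and marking *good* if the conclusion of Lemma 5 holds and the conclusion of Lemma 4 holds for the component of $a_0$. The pair fails to be good with negligible probability. By Markov's inequality, for all but a negligible fraction of markings, it is good with probability at least $1/2$ over $G$.

Fix such a marking, and let $A$ split $U_{j\ell^{i+1}}\cap V_{i+1}$. For every good pair, $A$ splits the landmarks in the component of $a_0$. Hence,
$$P_{i+1,j}(A,V_{i+1}\setminus A)\ge1/64\ge1/\ell.$$
A union bound over the at most $2Q$ pairs $(i,j)$ completes the induction. Lemma 4 allows additional fixed landmarks, which gives the last claim. ∎

### D. The algorithm

The learner increases the depth until the top-level step no longer leaves the seed.

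> **Algorithm 1.**
>
> 1. Run one test at $a_0$ with $I=0$. Throughout, keep the largest reward average of any test and the point $\hat a$ where it occurred.
> 2. **For** $I=0,1,\dots,\ell$, repeat the following *trial* $\ell^2$ times:
>    - Draw new markings for levels $1,\dots,I$.
>    - Call $\mathrm{Step}(I,0,a_0)$ independently $\ell^3$ times.
>    - **If** every call returns $a_0$, **return** $\hat a$.
> 3. **Return** $\hat a$.

Let $I^*$ be the smallest integer with $\beta^{(H-1)I^*}\ge2N$. Then
$$I^*\le\ell,\qquad\beta^{I^*}\le\beta\,(2N)^{1/(H-1)}.\tag{10}$$

**Lemma 7.** *Except with negligible probability, the following hold.*

1. *The algorithm stops at a depth $I\le I^*$.*
2. *Each call makes at most $\beta^{H+11}$ calls to the level below. In total, there are at most $\ell^7\beta^{(H+11)I^*}\le2^{O(\ell)}$ calls.*
3. *Every point of $U_0\setminus\{a_0\}$ is returned by some call at level $0$.*

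*Proof.* By (C1), all arguments and results of calls lie in $U_Q$. By (6), a trial at depth $I^*$ has $V_{I^*}\cap U_Q=\{a_0\}$ with probability at least $1/2$. Such a trial stops the algorithm. There are $\ell^2$ independent trials, which proves the first claim.

In one hop, the number of steps at scale $h$ is dominated by a binomial variable with mean $T\beta^{-h}\ge\beta^{10}$. Except with negligible probability, each of these numbers is at most twice that mean, and every Poisson draw is at most $2\ell^4$. The hop then reveals at most $4HT$ vertices and makes at most $8H\ell^4T\le\beta^{H+11}$ calls. Up to the first violation of this bound, the total number of calls is as stated, and it is $2^{O(\ell)}$ by (10). A union bound proves the second claim.

For the third claim, fix a trial of depth $I\le I^*$ and a point $y\in U_0\setminus\{a_0\}$. Compare the trial with a modified one that uses the same randomness but adds $y$ to every $V_i$. The two runs agree until a call at level $0$ returns $y$, because membership in $V_i$ is only checked for points already encountered.

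In the modified trial, $\{a_0\}$ splits $U_0\cap V_I$. By Lemma 6, except for a negligible set of markings, each top-level call leaves $a_0$ with probability at least $1/\ell$. All $\ell^3$ calls then return $a_0$ with probability at most $e^{-\ell^2}$. Thus the original trial stops the algorithm without encountering $y$ only with negligible probability. Take a union bound over $y$ and the trials. ∎

To bound the memory in every run, the implementation aborts if a call exceeds the limit in part 2. It samples each Poisson and uniform variable to within total variation distance $2^{-\ell^2}$, which takes $\ell^{O(1)}$ bit operations.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 stores $\ell^{O(1/\gamma)}$ bits and $q+2$ measurement averages. With probability at least $1-\delta$, every experiment is safe, and the algorithm returns a safe $\hat a$ satisfying (1) after at most*
$$\ell^{O(1/\gamma)}\,N^{1+\gamma}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\tag{11}$$
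*experiments. On the same event, its number of operations is at most $q$ times a bound of the form (11). Here,*
$$\ell=O_\gamma\big(d\log(2+Ld/\varepsilon)+\log(q(2+\sigma/\varepsilon)/\delta)\big).$$

*Proof.* Consider first the run with corrected tests, exact sampling, and no abort. By Lemma 1 and (C1), all its experiments are safe. Except with negligible probability, Lemma 7 holds and all of the $2^{O(\ell)}$ tests are accurate. The implemented run can then be coupled to coincide with it, up to another negligible event. The total failure probability is at most $\delta$.

*Optimality.* Suppose that $g(a_0)\ge\varepsilon$. For $a\in R_\varepsilon$, let $C(a)=\{x\in\Omega:\|x-a\|_\infty<\lambda\}$. This set is nonempty and connected in the grid, and $g\ge3\varepsilon/4$ on it. Moreover, $C(a)\subseteq C(a')$ for all $a'$ sufficiently close to $a$. The grid component of $\{g\ge3\varepsilon/4\}$ containing $C(a)$ is thus locally constant on the connected set $R_\varepsilon$, so it equals $U_0$. It follows that
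$$\max_{U_0}f\ge\sup_{R_\varepsilon}f-\varepsilon/4.$$
This also holds if $g(a_0)<\varepsilon$. Every point of $U_0$ is tested, and all reward averages have error at most $\varepsilon/8$. Hence $f(\hat a)\ge\max_{U_0}f-\varepsilon/4$, which gives (1). The point $\hat a$ was tested and is therefore safe.

*Experiments.* A call at level $0$ uses at most $2\ell^2\beta^{I^*}(1+\sigma^2/\varepsilon^2)$ experiments, because $Q^2\le\beta^{I^*}$. By Lemma 7 and (10), the total is at most
$$\ell^{O(H)}N^{(H+12)/(H-1)}(1+\sigma^2/\varepsilon^2).$$
Since $13/(H-1)\le\gamma$, this proves (11).

*Memory and time.* At most one call per level is active. It holds $O(\beta^{H+11})$ names and counters of $O(\ell)$ bits each. There are at most $\ell+1$ levels, and a marking takes $O(\ell^3\log k)$ bits. The total is $\ell^{O(H)}$ bits. Apart from its subcalls and experiments, each call takes $\ell^{O(H)}$ operations. Each experiment takes $O(q)$ operations to process. ∎

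The averages need no special precision. Rounding each measurement to a multiple of $\varepsilon/(16Q)$ preserves independence and leaves the probability of an inaccurate test negligible.

Lemmas 5–7 use only that level $0$ samples an admissible family with new randomness in every call. They therefore also apply to ordinary graphs.

**Theorem 2.** *For every $\gamma\in(0,1]$, there is a randomized algorithm with the following property. It receives read-only adjacency arrays of a simple undirected graph on $n$ vertices and a vertex $s$ whose component has $m\ge1$ edges. It uses $O_\gamma((\log n)^{O(1/\gamma)})$ bits of memory and never leaves that component. With probability at least $1-1/n$, it visits the entire component and stops within*
$$O_\gamma\big(m^{1+\gamma}(\log n)^{O(1/\gamma)}\big)$$
*operations. In particular, it decides $s$–$t$ connectivity with one-sided error.*

*Proof.* Let $\Omega$ consist of the pairs $(v,r)$ with $1\le r\le\deg v$. Take $a_0=(s,1)$ and a power of two $\ell=O_\gamma(\log n)$ with $\ell\ge\max\{\ell_0(H),3\log_2n\}$. Let every $U_j$ be the set of the $2m$ pairs in the component of $s$.

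A step at level $0$ from $(v,r)$ keeps $v$ with probability $1/2$, and otherwise moves to a uniform neighbor of $v$. It then draws a new uniform second coordinate. Between pairs at adjacent vertices $v,w$, the transition probability is $1/(2\deg v\deg w)$. Between pairs at the same vertex $v$, it is $1/(2\deg v)$. The matrix is thus symmetric and satisfies (C1).

Let $A$ split $U_0$. If $A$ contains exactly $b$ of the pairs at some vertex $v$, where $0<b<\deg v$, its cut has weight at least $b(\deg v-b)/(2\deg v)\ge1/4$. Otherwise, it separates all pairs at some vertex from all pairs at a neighbor, which gives weight at least $1/2$. So (C2) holds. Lemma 7 and the memory and time count in the proof of Theorem 1 now give the result. ∎

## IV. Comparison with unlimited memory

To judge (11), we recall the usual lower-bound argument for Lipschitz bandits (cf. [20]). It applies even to a learner that knows the constraints and has unlimited memory.

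**Proposition 1.** *Fix constraints for which $R_\varepsilon$ contains $N'\ge8$ points at mutual distance at least $4\varepsilon/L$. Let the reward noise be Gaussian with variance $\sigma^2>0$ and independent of the constraint noise. A learner that achieves (1) with probability at least $3/4$ within $n$ experiments, for every $L$-Lipschitz $f$, needs $n\ge N'\sigma^2/(8\varepsilon^2)$.*

*Proof.* The open balls of radius $2\varepsilon/L$ around the points are disjoint. Under $f\equiv0$, one ball receives at most $2n/N'$ experiments on average and contains $\hat a$ with probability at most $2/N'\le1/4$. Let $z$ be its center. Under $f(a)=\max\{0,2\varepsilon-L\|a-z\|\}$, this ball must contain $\hat a$ with probability at least $3/4$. The Kullback–Leibler divergence of the first run from the second is at most $4n\varepsilon^2/(N'\sigma^2)$. By Pinsker's inequality, it is at least $1/2$. ∎

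For fixed $d$, the number $N$ is at most a constant times the corresponding packing number of $R_{\varepsilon/4}$. The upper and lower bounds thus depend on the same geometric quantity, at margins that differ by a constant factor. The following table gives the worst case for fixed $d,q,L,\sigma,\delta$, omitting logarithmic factors in the polynomial entries.

| Method | Memory | Experiments |
|---|---|---|
| Any learner | unlimited | at least $\varepsilon^{-(d+2)}$ |
| Breadth-first search with a stored safe set | $\varepsilon^{-d}$ | $\varepsilon^{-(d+2)}$ |
| Random walk with level-0 steps | logarithmic | $\varepsilon^{-(2d+2)}$ |
| Algorithm 1, for any fixed $\gamma>0$ | polylogarithmic | $\varepsilon^{-(d+2+\gamma d)}$ |

## V. Conclusions

A safe learner does not have to remember its safe set. With memory polynomial in the dimension and in $\log(1/(\varepsilon\delta))$, it can come arbitrarily close to the optimal exponent in the number of experiments, whatever the shape of the safe region. The same construction brings the time for undirected connectivity in polylogarithmic space arbitrarily close to linear.

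The result is asymptotic. We have not optimized the exponents of $\ell$, which are too large for direct use on a device, and we report no numerical experiments. The proof also relies on independent, identically distributed noise to make the lowest level symmetric. It remains open whether this assumption can be weakened, and whether polylogarithmic memory permits a polylogarithmic factor in place of $N^\gamma$.
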